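# Compressibility of ARMA Processes: A Short Proof by Counting Carries

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Charusaie, Amini and Rini showed that a stationary autoregressive moving-average (ARMA) process is exactly as compressible as its excitation noise. Its block information dimension (BID), information dimension rate (IDR) and rate-distortion dimension (RDD) equal the Rényi information dimension (RID) of the noise. For discrete-continuous noise, so do its $\epsilon$-achievable compression rates. This paper gives short, self-contained proofs of both statements. The first holds because the quantized process and the quantized noise determine each other, given the initial values and one bounded integer per sample. The second follows from the triangular form of the recursion and Fubini's theorem. The proofs cover every strictly stationary solution, causal or not. They also identify the exact finiteness condition needed for the IDR and the RDD.

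***Index Terms*—**ARMA processes, information dimension, almost lossless analog compression.

&nbsp;

An ARMA process is obtained by passing i.i.d. noise through a rational filter. The filter spreads each noise sample over many output samples, so a sparse input usually produces an output with no zero entries. The main result of Charusaie, Amini and Rini [1] is that no compressibility is lost in this way. It has an information-theoretic part [1, Thm. 5] and an operational part [1, Thm. 8].

In this paper, we derive both parts directly from the recursion. We use only that it is linear, that it has finite memory, and that it can be solved for either the newest input or the newest output.

### Relevant Literature

The RID was defined in [2] and related to rate-distortion theory in [3]. Its extensions to processes are the BID [4], the RDD [5] and the IDR [6]. Geiger and Koch [6] proved that the last two agree, and that they equal the BID under $\psi^*$-mixing. The compressed sensing theorems of [4], [7] assume this mixing condition, which ARMA processes generally lack.

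Rate-distortion functions of autoregressive sources go back to Gray [8]. The strictly stationary solutions of ARMA equations, including noncausal ones, are studied in [9].

Wu and Verdú [10], [11] introduced the $\epsilon$-achievable rates and evaluated them for i.i.d. discrete-continuous sources. Moving-average processes are treated in [12], and general random vectors in [13].

The closest precedent for our entropy argument is due to Geiger and Kubin [14]. They observed that, on countable alphabets, a recursion that can also be solved for its input preserves the entropy rate. Their examples include finite-precision filters. We bring that observation to real-valued processes by recording a rounding correction. The bounded entropy cost of such corrections is also used in [6], for samplewise Lipschitz maps.

### Contributions

In [1], the BID is computed with the calculus of information dimensions. The IDR needs a second argument, which combines bounds from [6], an entropy estimate for shifted quantizers, and dominated convergence. Here both dimensions are read off one inequality, (6), which holds at every quantization step.

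For the compression rates, [1] uses Hankel determinants to prove joint absolute continuity and then decomposes the samples into affinely singular components. It then applies a rank concentration bound and a coding theorem from the authors' earlier work. We need none of these steps, and we do not reprove the intermediate structure theorem [1, Thm. 6]. One argument covers discrete, continuous and mixed noise, with countably many atoms allowed.

The proofs in [1] take each sample to be a function of the present and past noise. Ours do not need this assumption.

One hypothesis of [1, Thm. 5] needs correction. Its IDR and RDD identities require finite entropy of the quantized *output*, and Section I shows that this does not follow from finite entropy of the quantized noise. We evaluate both dimensions whether or not the output entropy is finite, so every case in which the printed statement is true is covered.

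### Notations

- *Random variables:* We write $X_a^b=(X_a,\dots,X_b)$ and $X^n=X_1^n$. Entropy $H$ and mutual information $I$ are in bits and may be infinite. For a discrete variable $W$, $P(W)$ is its probability mass function evaluated at $W$, and similarly for conditional probabilities.
- *Sets:* $|\mathcal S|$ is cardinality, and $\overline{\dim}_B$ is upper Minkowski dimension.
- *Quantization:* $[X]_m=\lfloor mX\rfloor/m$, applied entrywise to vectors. For a process $\{X_t\}$ with noise $\{\xi_t\}$, we abbreviate
$$x_t=\lfloor mX_t\rfloor,\qquad e_t=\lfloor m\xi_t\rfloor,\qquad h_m=H(e_1).$$

## I. Quantization in ARMA Processes

We begin with two examples. The first contains the idea of the proof, and the second explains the finiteness condition.

**Bounded Carries.** Let $X_t=\xi_t-2\xi_{t-1}$. If we solve for the noise from rounded outputs, earlier errors double at each step. The integer sequences, however, satisfy the exact relation
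$$x_t=e_t-2e_{t-1}+c_t,\qquad c_t\in\{-2,-1,0\}.$$
Given $e_0$ and the *carries* $c^n$, the vectors $x^n$ and $e^n$ determine each other. The carries cost at most $\log 3$ bits per sample, however large $m$ is. This cost disappears on division by $\log m$.

**Infinite Output Entropy.** Let $\xi_t=\nu_t2^{L_t}V_t$, with all variables independent. Here $\nu_t$ is a fair bit, $V_t$ is uniform on $[0,1)$, and $L_t$ is a positive integer with $\mathbb P(L_t\ge \ell)=\ell^{-2}$. Then
$$H([\xi_1]_1)\le H(L_1)+\mathbb EL_1<\infty,$$
and the noise has RID $1/2$. By the Borel–Cantelli lemma, almost surely $L_{t-j}\le j/2$ for all large $j$. Hence $X_t=\sum_{j\ge0}2^{-j}\xi_{t-j}$ converges, and it is a causal stationary solution of $X_t=X_{t-1}/2+\xi_t$.

Let $M$ be the largest of $0$ and the numbers $L_{-j}-j$ with $j\ge0$ and $\nu_{-j}=1$. Condition on all $\nu_t$ and $L_t$. If $M>0$, one of the independent summands of $X_0$ is uniform on $[0,2^M)$. So each value of $[X_0]_1$ has conditional probability at most $2^{-M}$, and $H([X_0]_1)\ge\mathbb EM$. For $\ell\ge1$,
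$$\mathbb P(M\ge \ell)=1-\prod_{j\ge0}\Big(1-\frac1{2(\ell+j)^2}\Big)\ge1-\exp\Big(-\frac1{2\ell}\Big).$$
The sum over $\ell$ diverges. Thus every quantized block of the output has infinite entropy, and the IDR is infinite.

## II. Preliminaries

### A. Types of Measures

*Definition 1:* For $\alpha\in[0,1]$, a law on $\mathbb R$ is *$\alpha$-discrete-continuous* if it equals $\alpha\mu_c+(1-\alpha)\mu_d$, where the probability measure $\mu_c$ has a density and $\mu_d$ is carried by a countable set $\mathcal D$.

### B. Compressibility Measures

*Definition 2 ([2], [4]–[6]):* The RID of a random vector $Z$ is $d(Z)=\lim_{m\to\infty}H([Z]_m)/\log m$. The BID, IDR and RDD of a stationary process are
$$d_B=\lim_{n\to\infty}\lim_{m\to\infty}\frac{H([X_n]_m\mid[X^{n-1}]_m)}{\log m},\tag{1}$$
$$d_I=\lim_{m\to\infty}\lim_{n\to\infty}\frac{H([X^n]_m)}{n\log m},\qquad d_R=\lim_{D\downarrow0}\lim_{n\to\infty}\frac{2R_2(X^n,nD)}{-n\log D}.\tag{2}$$
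Here $R_2(X^n,\Delta)$ is the infimum of $I(X^n;\hat X^n)$ subject to $\mathbb E\|X^n-\hat X^n\|_2^2<\Delta$.

As in [1], a limit that does not exist is replaced by its upper and lower versions. Our identities hold for both versions.

Rényi [2] proved that an $\alpha$-discrete-continuous variable $\xi$ with $H([\xi]_1)<\infty$ has $d(\xi)=\alpha$. We use this only to identify $\alpha$ with the RID.

*Definition 3 ([10]):* Fix $\epsilon\in(0,1)$. A *code of length $k$* is a pair of Borel maps $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R^n$ with $\mathbb P(g(f(X^n))\ne X^n)\le\epsilon$. The rates $R^*(\epsilon)$, $R(\epsilon)$ and $R_B(\epsilon)$ are the limits, after division by $n$, of the following quantities, respectively:

1. the least length of a code with linear $f$;
2. the least length of a code with Lipschitz $g$;
3. the infimum of $\overline{\dim}_B\mathcal G$ over bounded Borel sets with $\mathbb P(X^n\in\mathcal G)\ge1-\epsilon$.

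Our proof shows that these limits exist. As in [1], [10], the Lipschitz constant may depend on $n$.

### C. Stochastic Processes

*Definition 4:* A *stationary ARMA process* is a strictly stationary real process satisfying
$$\sum_{i=0}^p\phi_iX_{t-i}=\sum_{j=0}^q\theta_j\xi_{t-j},\qquad t\in\mathbb Z,\tag{3}$$
where $\phi_0=\theta_0=1$ and $\{\xi_t\}$ is i.i.d. It is *causal* if each $X_t$ is a function of $\xi_{-\infty}^t$.

The coefficients enter our bounds only through
$$K=\sum_{i=0}^p|\phi_i|+\sum_{j=0}^q|\theta_j|,\qquad\kappa=\log(K+2).\tag{4}$$
Let $U=(X_{1-p}^0,\xi_{1-q}^0)\in\mathbb R^{p+q}$ collect the initial values. Running (3) forward gives
$$X^n=T\xi^n+BU,\tag{5}$$
where $T$ and $B$ are deterministic matrices, and $T$ is lower triangular with unit diagonal.

## III. Main Results

The two results compare the output with the noise in different ways.

- After quantization, the two differ by the initial values and at most $\kappa$ bits per sample. This determines the information dimensions.
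- Before quantization, they differ by an invertible linear map and $p+q$ real parameters. This determines the compression rates.

### A. BID, IDR and RDD of an ARMA process

**Theorem 1** (cf. [1, Thm. 5]). *Every stationary ARMA process satisfies, for all $m\ge1$ and $n>p$,*
$$h_m-\kappa\;\le\;H([X_n]_m\mid[X^{n-1}]_m)\;\le\;\Big(1+\frac q{n-p}\Big)h_m+\kappa.\tag{6}$$
*If $d(\xi_1)\in[0,\infty]$ exists, then $d_B=d(\xi_1)$. If also $H([X_1]_1)<\infty$, then*
$$d_R=d_I=d_B=\lim_{n\to\infty}\frac{d(X^n)}n=d(\xi_1).\tag{7}$$
*If $H([X_1]_1)=\infty$, then $d_R=d_I=\infty$.*

The proof is in Appendix A. For the upper bound in (6), we describe the output by the noise and the carries. For the lower bound, we describe the noise by the output and the same carries.

*Remark 1:* The condition $H([X_1]_1)<\infty$ is mild. Suppose $X_t=\sum_j\psi_j\xi_{t-j}$ with exponentially decaying $\psi_j$, and $\mathbb E|\xi_1|^s<\infty$ for some $s\in(0,1]$. Then $\mathbb E|X_1|^s\le\mathbb E|\xi_1|^s\sum_j|\psi_j|^s<\infty$, and a finite logarithmic moment already implies the condition [10, Prop. 1]. If the entropy rate in (2) is instead defined as a limit of conditional entropies, (6) gives $d_I=d(\xi_1)$ with no finiteness condition.

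### B. Linear and Lipschitz compression of an ARMA process

**Theorem 2** (cf. [1, Thm. 8]). *Let a stationary ARMA process have $\alpha$-discrete-continuous noise, where $0\le\alpha\le1$. Then, for every $\epsilon\in(0,1)$,*
$$R^*(\epsilon)=R_B(\epsilon)=R(\epsilon)=\alpha.\tag{8}$$
*In particular, these rates equal $d(\xi_1)$ whenever $d(\xi_1)$ is finite.*

*Proof:* See Appendix C. The lemma in Appendix B is needed only for noncausal processes. ∎

About $\alpha n$ noise samples come from the continuous component. By (5), the output then lies in one of countably many affine subspaces of dimension about $\alpha n$, which gives achievability. For fixed initial values, the continuous samples fill out an affine subspace of about the same dimension, which gives the converse.

## IV. Conclusion

The compressibility identities of [1] can be proved without describing the singular components of ARMA samples. A quantized ARMA recursion is reversible at a bounded cost per sample, and an unquantized one is reversible up to its initial values. Neither fact depends on where the poles and zeros of the filter lie.

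## Appendix A: Proof of Theorem 1

We first construct the carries for a general recursion.

**Lemma 1.** *For each $m$, there are integer random variables $c_t$, each taking at most $K+2$ values, such that $x^N$ and $e^N$ determine each other given $(x_{1-p}^0,e_{1-q}^0,c^N)$, for every $N$.*

*Proof:* Put
$$c_t=\Big\lfloor\sum_{i=0}^p\phi_ix_{t-i}-\sum_{j=0}^q\theta_je_{t-j}\Big\rfloor.$$
By (3), the expression inside the floor would vanish if the samples were not rounded. Each rounding error lies in $[0,1)$, so the expression lies in a fixed interval of length $K$. Hence $c_t$ takes at most $K+2$ values. Since $x_t-e_t$ is an integer,
$$x_t-e_t=c_t-\Big\lfloor\sum_{i=1}^p\phi_ix_{t-i}-\sum_{j=1}^q\theta_je_{t-j}\Big\rfloor.$$
This can be solved successively for either $x_t$ or $e_t$. ∎

*Proof of Theorem 1:* Let $a_n=H(x_n\mid x^{n-1})$, which is nonincreasing in $n$ by stationarity. Fix $n>p$. We (i) bound $a_n$ from above, (ii) bound it from below, (iii) take limits, and (iv) treat the RDD.

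• **Step (i):** Take $N=n-p$. The chain rule and Lemma 1 give
$$Na_n\le a_{p+1}+\dots+a_n=H(x^N\mid x_{1-p}^0)\le H(e_{1-q}^N,c^N)\le(N+q)h_m+N\kappa.\tag{9}$$
This is the upper bound in (6).

• **Step (ii):** Let $W=(x_{1-n}^0,e_{1-q}^0)$. For every $N$, Lemma 1 and the chain rule give
$$H(e^N\mid W)\le H(x^N\mid W)+H(c^N)\le N(a_n+\kappa).$$
On the other hand, $P(e^N\mid W)\le P(e^N)/P(W)$. Therefore
$$-\frac1N\log P(e^N\mid W)\ge-\frac1N\sum_{t=1}^N\log P(e_t)+\frac{\log P(W)}N.$$
By the strong law of large numbers, the right side tends to $h_m$ almost surely, even if $h_m=\infty$. The left side is nonnegative and has mean at most $a_n+\kappa$. Fatou's lemma gives $h_m\le a_n+\kappa$, which completes (6).

• **Step (iii):** Divide (6) by $\log m$, let $m\to\infty$, and then let $n\to\infty$. This gives $d_B=d(\xi_1)$.

If $H([X_1]_1)=\infty$, then every $H(x^n)$ is infinite, so $d_I=\infty$. Otherwise,
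$$h_m-\kappa\le a_n\le a_1\le H([X_1]_1)+\log m<\infty.$$
Since $H(x^n)=a_1+\dots+a_n$, (6) and (9) give
$$n(h_m-\kappa)\le H(x^n)\le pa_1+(n+q)h_m+n\kappa.$$
Consequently, uniformly in $m\ge2$ and $n>p$,
$$\frac{H(x^n)}{n\log m}=\frac{h_m}{\log m}+O\Big(\frac1n+\frac1{\log m}\Big).$$
Taking the limits in the two orders gives $d_I=d(\xi_1)$ and $d(X^n)/n\to d(\xi_1)$.

• **Step (iv):** The identity $d_R=d_I$ is known [6], and we include the standard argument of [3], [6]. For $0<D<1$, put $m=\lceil D^{-1/2}\rceil$. Since $2\log m\sim-\log D$ as $D\downarrow0$, it suffices to show
$$R_2(X^n,nD)\le H(x^n)\le R_2(X^n,nD)+5n.$$
The first inequality follows by choosing $\hat X^n=[X^n]_m$.

For the second, take any admissible $\hat X^n$ and set $z_t=x_t-\lfloor m\hat X_t\rfloor$. By Cauchy–Schwarz, $\sum_t\mathbb E|z_t|\le n(m\sqrt D+1)\le3n$. Gibbs' inequality with the mass function $2^{-|z|}/3$ on $\mathbb Z$ gives $H(z_t)\le\log3+\mathbb E|z_t|$. Hence
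$$H(x^n)=I(x^n;\hat X^n)+H(x^n\mid\hat X^n)\le I(X^n;\hat X^n)+H(z^n)\le I(X^n;\hat X^n)+5n.\qquad∎$$

## Appendix B: Initial Values of Noncausal Processes

For a causal process, $U$ is independent of $\xi^n$, and the next lemma is trivial. In general, the carries limit how much $U$ can reveal about future noise. The counting is in the spirit of data-rate bounds in control [15].

**Lemma 2.** *A stationary ARMA process can be realized, with the laws of $\{X_t\}$ and of $\{\xi_t\}$ unchanged, so that $I(U;\xi^n)\le n\kappa$ for all $n$. In particular, the law of $(U,\xi^n)$ is then absolutely continuous with respect to the product of its marginals.*

*Proof:* We may assume that the pair $\{(X_t,\xi_t)\}$ is stationary, by Krylov–Bogolyubov averaging. Indeed, the Cesàro averages of the shifts of its law all have the same two marginals, so they are tight. Any weak limit point is stationary, has those marginals, and is carried by the closed set of solutions of (3).

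Fix $m$ and $n$, and define
$$Z_j=\xi_{jn+1}^{jn+n},\qquad u_j=(x_{jn+1-p}^{jn},\,e_{jn+1-q}^{jn}).$$
Let $V_j$ be $u_j/m$ with its entries clipped to $[-m,m]$, so that it takes at most $b<\infty$ values. For a finite set $\mathcal F$ and an integer $J$, put $W=(u_0,c^{Jn})$ if $u_0\in\mathcal F$, and $W=*$ otherwise.

For $0\le j<J$, Lemma 1 shows that $(W,Z_0^{j-1})$ determines $V_j$ unless $W=*$. Thus $H(V_j\mid W,Z_0^{j-1})\le\eta$, where $\eta=\mathbb P(u_0\notin\mathcal F)\log b$. By stationarity and the independence of the $Z_j$,
$$I(V_0;Z_0)=I(V_j;Z_j)\le I(W,Z_0^{j-1};Z_j)+\eta=I(W;Z_j\mid Z_0^{j-1})+\eta.$$
By the chain rule, the conditional informations sum to at most $H(W)\le\log(|\mathcal F|+1)+Jn\kappa$. Average over $j$, let $J\to\infty$, and then enlarge $\mathcal F$ so that $\eta\to0$. This gives $I(V_0;\xi^n)\le n\kappa$.

Finally, $V_0\to U$ as $m\to\infty$, and mutual information is lower semicontinuous under weak convergence of the joint law. ∎

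## Appendix C: Proof of Theorem 2

The rates depend only on the law of $\{X_t\}$, so we may use the realization in Lemma 2.

Let $\mathcal S=\{1\le t\le n:\xi_t\notin\mathcal D\}$. Its size is binomial with parameters $(n,\alpha)$, so $|\mathcal S|/n\to\alpha$ in probability. Call $\mathcal S$, together with the values of the remaining entries of $\xi^n$, the *pattern*. There are countably many patterns. Given any pattern of positive probability, the entries indexed by $\mathcal S$ are i.i.d. with law $\mu_c$.

We (i) find a small set that carries most of the probability, (ii) construct codes for it, and (iii) prove one converse for all three rates.

• **Step (i):** Fix $\delta>0$ and put $s=\lfloor n(\alpha+\delta)\rfloor+p+q$. By (5), each pattern confines $X^n$ to a fixed affine subspace of dimension at most $|\mathcal S|+p+q$. For large $n$, this number is at most $s$ with probability greater than $1-\epsilon$.

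Keep finitely many such patterns, and intersect their subspaces $\mathcal L_i$ with a large closed ball. We obtain compact sets $\mathcal G_i\subseteq\mathcal L_i$, with $\dim\mathcal L_i\le s$, whose union $\mathcal G$ satisfies $\mathbb P(X^n\in\mathcal G)\ge1-\epsilon$. In particular, $\overline{\dim}_B\mathcal G\le s$.

• **Step (ii):** We give two codes of length $s+1$. Maps are set to zero where left unspecified.

*Lipschitz decoder.* Choose affine surjections $g_i:\mathbb R^s\to\mathcal L_i$ with affine right inverses $f_i$. Encode $v\in\mathcal G$ as $(i,f_i(v))$, using the first $i$ with $v\in\mathcal G_i$. The map $(i,y)\mapsto g_i(y)$ is bounded and affine on each of the finitely many slices $\{i\}\times f_i(\mathcal G_i)$. The slices are at distance at least one from each other, so the map is Lipschitz on their union. Extend each of its coordinates to a Lipschitz function on $\mathbb R^{s+1}$ (McShane's extension) to obtain the decoder.

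*Linear encoder.* We use the usual random matrix argument (cf. [10], [13]). An $(s+1)\times n$ matrix $A$ with i.i.d. standard Gaussian entries is almost surely injective on any fixed subspace of dimension at most $s+1$. For fixed $v$, apply this to each $\operatorname{span}(\mathcal L_i-v)$. It follows that, almost surely, no $w\in\mathcal G\setminus\{v\}$ has $Aw=Av$.

By Fubini's theorem, some fixed $A$ has this property for almost every value $v$ of $X^n$, and is also injective on every $\mathcal L_i$. Decode $y$ by inverting $A$ on the first $\mathcal G_i$ with $y\in A\mathcal G_i$. This decoder is Borel, and it is almost surely correct when $X^n\in\mathcal G$.

Thus the upper limits for all three rates are at most $\alpha+\delta$.

• **Step (iii):** Call a Borel set *$k$-thin* if it has Lebesgue measure zero within every affine subspace of dimension greater than $k$. Every $k$-thin set $\mathcal E\subseteq\mathbb R^n$ satisfies
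$$\mathbb P(X^n\in\mathcal E)\le\mathbb P(|\mathcal S|\le k).\tag{10}$$
To see this, fix $u\in\mathbb R^{p+q}$. Given the pattern, $T\xi^n+Bu$ has a density on an affine subspace of dimension $|\mathcal S|$, because $T$ is invertible. Hence
$$\mathbb P(T\xi^n+Bu\in\mathcal E,\ |\mathcal S|>k)=0.$$
By Fubini's theorem, the same event with $U$ in place of $u$ is null under the product of the laws of $U$ and $\xi^n$. By Lemma 2, it is null under their joint law. With (5), this proves (10).

Each item of Definition 3 supplies a $k$-thin set of probability at least $1-\epsilon$:

1. For a code of length $k$ with linear $f$, take $\mathcal E=\{v:g(f(v))=v\}$. An affine subspace of dimension greater than $k$ contains a direction in $\ker f$. Every line in that direction meets $\mathcal E$ at most once, so $\mathcal E$ is null in the subspace by Fubini's theorem.
2. For a code of length $k$ with Lipschitz $g$, take $\mathcal E=g(\mathbb R^k)$. It is $\sigma$-compact and has Hausdorff dimension at most $k$.
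3. For a bounded Borel set $\mathcal E$ of probability at least $1-\epsilon$, take $k=\lfloor\overline{\dim}_B\mathcal E\rfloor$. Its Hausdorff dimension is less than $k+1$.

In each case, (10) gives $\mathbb P(|\mathcal S|\le k)\ge1-\epsilon$. This forces $k\ge n(\alpha-\delta)$ for all large $n$. Since $\delta>0$ is arbitrary, all three limits exist and equal $\alpha$. ∎
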